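# THE STORAGE COMPLEXITY OF TRAINING HISTORIES FOR DECENTRALIZED UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

History-based unlearning keeps the models and gradients of all $T$ training rounds. Once a retained client disconnects, its part of this record cannot be recomputed. We determine how much storage the record requires for smooth convex objectives. To recover every round to relative accuracy $\varepsilon\ge 1/T$,
$$\Theta\Big(\min\Big\{\frac{\sqrt{\log T}}{\varepsilon},\ \Big(\frac{\log T}{\varepsilon}\Big)^{2/3}\Big\}\Big)$$
vectors per client are necessary and sufficient. In high dimension, the optimal number of bits per parameter has the same order. The vector bound is attained by a streaming rule that uses no communication, and the lower bound holds against every encoder. The upper bound extends to local steps, fixed-order mini-batches and projections. It rests on a new regularity theorem for arbitrary compositions of convex gradient steps. That theorem also improves the bound on the displacement in round $t$ from the generic $O(t^{-1/2})$ to $O(t^{-1})$.

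## 1 INTRODUCTION

Many unlearning methods avoid retraining by reusing a record of the original optimization. Some correct the stored gradients to approximate training without the deleted data (Wu et al., 2020; Liu et al., 2021; Cao et al., 2023). Others return to an earlier model that is selected only when the request arrives (Fraboni et al., 2024). Storing this record directly takes memory proportional to the number of rounds times the model size.

The cost is hardest to avoid in the setting of Anonymous (2027), where a retained client disconnects during decentralized unlearning. Its neighbors preserve its contribution through ghost replicas driven by its old model-gradient pairs. Each client therefore keeps $T$ pairs for itself and for every neighbor, an overhead which that work lists as its first limitation. The usual remedy is to keep sparse checkpoints and recompute the missing rounds. Here that is impossible, because recomputation needs the data of clients that have left.

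This leads to our question: how much information does a training history contain, if every round must be recoverable without access to the objectives? We answer it up to constant factors for smooth convex training. Our contributions are:

- **An optimal storage law.** With $n$ vectors per client, the best worst-case relative error has order $\min\{1,\sqrt{\Lambda}/n,\Lambda/n^{3/2}\}$, where $\Lambda=\log_2(2T/n)$. The same law governs the dimension of the trajectory and its description length in bits.
- **Regularity of multi-step rounds.** For any composition of convex gradient steps, we bound how far the trajectory can bend in terms of the speed it loses. This covers protocols with local steps, for which the usual descent argument is unavailable.
- **Compressed histories for unlearning.** A local streaming rule attains the law. Its output can replace the full history in rollback and in ghost replay, with an explicit additional error.

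## 2 Related Work

**Storage for Unlearning.** DeltaGrad (Wu et al., 2020), FedRecover (Cao et al., 2023) and Anonymous (2027) cache every round. FedEraser (Liu et al., 2021) keeps updates at a fixed interval, and Lang et al. (2026) compress the stored updates. Memory bounds for unlearning tasks are studied by Ghazi et al. (2023) and Radić et al. (2026). Those bounds concern the information needed to answer deletion requests, whereas ours concern the optimization trajectory.

**Geometry of Convex Trajectories.** For a single convex function, the classical energy estimate (Brézis, 1973) gives path length $O(\sqrt{\log T})$, and hence $O(\sqrt{\log T}/\varepsilon)$ checkpoints. Path lengths are studied further by Gupta et al. (2021). For quadratics, bounds on Krylov matrices give numerical rank $O(\log T\log(1/\varepsilon))$ (Beckermann & Townsend, 2017). General convex trajectories in Hilbert space can fail to converge in norm (Baillon, 1978; Güler, 1991; Hundal, 2004). Our lower bound gives the sharp finite-time form of this phenomenon. It borrows the route through successive coordinate planes from those examples. Durand-Cartagena & Lemenant (2019) realize certain smooth self-contracted curves as convex gradient flows. We use a discrete realization that also controls the number of steps.

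**Compositions of Convex Steps.** Averaged maps with a fixed point have displacement $o(t^{-1/2})$ at round $t$. This improves to $o(t^{-1})$ for forward–backward splitting (Davis & Yin, 2016). The rate $O(t^{-1})$ also holds for products of linear orthogonal projections (see Badea & Seifert, 2016). For three or more convex sets, the limit cycles of projections have no variational characterization (Baillon et al., 2012), and we know of no earlier $O(t^{-1})$ bound.

**Adaptive Approximation.** To turn regularity into compression we use standard tools: adaptive bisection (Birman & Solomyak, 1967), tree coding (Cohen et al., 2001), and doubling for curve simplification (Agarwal et al., 2005).

## 3 History Storage Setup

### 3.1 Decentralized Training

There are $N$ clients with convex $L$-smooth objectives $f_i:\mathbb R^d\to\mathbb R$. Their models $\mathbf x_{i,t}$ form the rows of $\mathbf X_t$. For a symmetric doubly stochastic matrix $\mathbf W$ with positive diagonal, training follows
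$$\mathbf Z_t=\mathbf X_t-\eta\nabla\mathbf f(\mathbf X_t),\qquad \mathbf X_{t+1}=\mathbf W\mathbf Z_t. \tag{1}$$

We treat a larger class of protocols. A *convex step* is a map $P_k=I-\nabla h_k$, where $h_k$ is convex and $\nabla h_k$ is $\ell_k$-Lipschitz with $\ell_k<2$. A *round* is a composition $Q=P_m\circ\cdots\circ P_1$, and $\mathbf X_{t+1}=Q(\mathbf X_t)$. Set
$$\nu_k=\frac{\ell_k}{2-\ell_k},\qquad \nu=\sum_{k=1}^m\nu_k,\qquad M=1+2\nu .$$

Protocol (1) has $h_1(\mathbf X)=\eta\sum_i f_i(\mathbf x_i)$ and $h_2(\mathbf X)=\frac12\langle \mathbf X,(\mathbf I-\mathbf W)\mathbf X\rangle$. If $\eta L\le1$ and $\mathbf W\succeq0$, then $M\le5$. For any other $\mathbf W$, treating even and odd rounds separately gives $M\le9$ (Appendix E.1). The class also contains multiple local steps, mini-batches visited in a fixed order, and server averaging. Projections and proximal steps are included, since they are gradient steps on Moreau envelopes.

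### 3.2 History Reconstruction

A client must store a summary from which every $\mathbf x_{i,t}$, $0\le t\le T$, can be approximated without evaluating any objective. The initialization, the horizon and the tolerance are known to the decoder.

Gradients need no separate theory. In (1), the sequence $\mathbf Z_t$ is generated by the same two steps in the opposite order, and $\eta\nabla f_i(\mathbf x_{i,t})=\mathbf x_{i,t}-\mathbf z_{i,t}$. Compressing both sequences therefore compresses all model-gradient pairs.

## 4 History Compression Method

The method predicts the trajectory along a line and refits the slope whenever the age of the line doubles. It starts a new line when the prediction fails. A client applies it to each sequence that it wishes to keep, including those received from neighbors.

**Algorithm 1** Streaming History Compression

```
Require: tolerance δ; stream x_0, ..., x_T
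s ← 0;  a ← x_0;  v ← 0
for t = 1, ..., T do
    if t − s ≥ 2 and ‖x_t − a − (t − s)v‖ > 4δ then
        write the record (s, a, v)
        s ← t;  a ← x_t;  v ← 0
    else if t − s ∈ {1, 2, 4, 8, ...} then
        v ← (x_t − a)/(t − s)
write the record (s, a, v)
```

Round $t$ is decoded as $\mathbf a+(t-s)\mathbf v$, using the last record with $s\le t$. The rule takes $O(d)$ working memory and $O(d)$ operations per round.

Call an interval of rounds *$\delta$-flat* if, on that interval, the sequence is within $\delta$ of an affine function of $t$.

**Lemma 1.** *On any sequence, Algorithm 1 has error at most $12\delta$. Its number of records is at most the size of any partition of $\{0,\dots,T\}$ into $\delta$-flat intervals.*

## 5 Theoretical Analysis

Proofs are given in Appendices A–D. The letters $c,C$ denote positive absolute constants.

**Assumptions.** We assume that $Q$ has a fixed point $\widehat{\mathbf X}$, and we let $R>0$ satisfy $\|\mathbf X_0-\widehat{\mathbf X}\|_F\le\sqrt N R$. We do not assume strong convexity, bounded heterogeneity or a spectral gap. For integers $1\le n\le T$, define
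$$\Lambda=\log_2\frac{2T}{n},\qquad \varphi(n,T)=\min\Big\{\frac{\sqrt\Lambda}{n},\ \frac{\Lambda}{n^{3/2}}\Big\}.$$

**Optimal Storage.** Our main result consists of two matching bounds.

**Theorem 1** (Compression)**.** *Let $\delta=\varphi(n,T)R$.*

*(a) Algorithm 1 recovers every $\mathbf x_{i,t}$ within $12\delta$. Averaged over clients, it writes at most $CMn$ records.*

*(b) Each client can encode its sequence with error at most $2\delta$ in every round, so that the average code length is at most $CMn(d+\log_2 2T)$ bits.*

**Theorem 2** (Lower bound)**.** *Let $n\le T/200$ and $d\ge 8n+2\log_2T$. For every $\eta,R>0$ there is a family of convex $(1/\eta)$-smooth objectives, each with a minimizer of norm at most $R$, with the following property. Run (1) from $\mathbf X_0=\mathbf 0$ on any network, with all clients holding the same member of the family. Put $\delta=cR\min\{1,\varphi(n,T)\}$.*

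*(a) For every member, no affine subspace of dimension $2n$ is within $\delta$ of all the iterates of a client.*

*(b) No code with at most $2^{nd}$ codewords recovers all the iterates of a client within $\delta$ for every member, whatever the encoder and decoder.*

The cap at $1$ is necessary, since $\mathbf X_0$ approximates every $\mathbf X_t$ with root-mean-square error at most $2R$. Solving for $n$ gives the law in the abstract. Write
$$n_\varepsilon(T)=\min\Big\{\frac{\sqrt{\log_2 2T}}{\varepsilon},\ \Big(\frac{\log_2 2T}{\varepsilon}\Big)^{2/3}\Big\}.$$

**Corollary 3.** *Consider (1) with $\eta L\le1$ on any network. Let $T\ge C$, $1/T\le\varepsilon\le c$ and $d\ge C(n_\varepsilon(T)+\log_2T)$. In the worst case over objectives, error $\varepsilon R$ requires and is achieved by $\Theta(n_\varepsilon(T))$ vectors with linear decoding, or $\Theta(d\,n_\varepsilon(T))$ bits with arbitrary decoding, per client history on average.*

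At a small fixed accuracy, convex training thus explores $O(\sqrt{\log T})$ dimensions, and some objectives make it explore that many.

**Regularity of the Training Dynamics.** The upper bound follows from a structural result.

**Theorem 4.** *Let $Q$ be a round on a real Hilbert space. Let $y_{t+1}=Q(y_t)$, $p_t=y_t-y_{t+1}$ and $a_t=\|p_t\|^2$. Then $a_t$ is nonincreasing, and for all $s\le t$,*
$$\sum_{u=s}^{t}\|p_u-p_s\|^2\le M(t-s)(a_s-a_t). \tag{2}$$
*If $\hat y$ is a fixed point of $Q$, then*
$$\sum_{t\ge0}(t+1)a_t\le M^2\|y_0-\hat y\|^2,\qquad\text{and hence}\qquad \|p_t\|\le\frac{\sqrt2M\|y_0-\hat y\|}{t+1}. \tag{3}$$

For example, (3) applies to cyclic projections onto any $m$ closed convex sets that admit a cycle, with $M=2m+1$. The order of its dependence on $M$ is optimal (Appendix E.2).

These inequalities explain the two regimes. By (3), the $\Lambda$ doubling periods of training share a total squared displacement of order $R^2$. By (2), a period with displacement scale $r$ is approximated by $k$ lines with error about $r/k^{3/2}$. Taking $r=R/\sqrt\Lambda$ and $k=n/\Lambda$ gives $R\Lambda/n^{3/2}$. When $n<\Lambda$, one line must cover several periods, and the total length $R\sqrt\Lambda$ determines the error.

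## 6 Consequences for Unlearning

**Rollback.** Rollback methods perturb a past model with noise calibrated to its distance from the counterfactual model. Using a decoded model increases this distance by at most $12\delta$ per client. Hence $O(Mn_\varepsilon(T))$ records make every round available for rollback, at an additional distance $\varepsilon R$.

**Ghost Replay.** Let $\widetilde{\mathbf X}_t$ be the retraining trajectory and $\bar{\mathbf X}_t$ its reconstruction. Theorem 1 of Anonymous (2027) assumes $\mu$-strongly convex, $L$-smooth objectives, symmetric doubly stochastic mixing, a common initialization and $\eta\le2/(L+\mu)$. It states that
$$\|\bar{\mathbf X}_t-\widetilde{\mathbf X}_t\|_F\le\sum_{k<t}(1-\eta\mu)^{t-1-k}(\eta\beta_k+\gamma_k), \tag{4}$$
where $\beta_k$ and $\gamma_k$ bound the Frobenius errors in the gradients and in the mixing step. Reconstructed gradients have the form $\nabla f_i(\mathbf x_{i,t})+\widehat{\mathbf H}_{i,t}(\bar{\mathbf x}_{i,t}-\mathbf x_{i,t})$.

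**Corollary 5.** *Suppose that the replay uses pairs decoded from Algorithm 1 and that $\|\widehat{\mathbf H}_{i,t}\|\le L$. Let $\beta_k$ bound the error that exact pairs would give with the same matrices, replay points and fallback decisions. Then (4) holds with the additional term $48\kappa\sqrt N\delta$, where $\kappa=\min\{T,1/(\eta\mu)\}$. For $\varepsilon\le1$, this term is at most $\varepsilon\sqrt NR$ with an average of $O(M(\kappa\log(2T)/\varepsilon)^{2/3})$ records per client history.*

*Proof.* Each decoded model has error at most $12\delta$, and each decoded gradient has error at most $24\delta/\eta$. Since $\eta L\le2$, each reconstructed gradient changes by at most $48\delta/\eta$. Substitute in (4), take $\delta=\varepsilon R/(48\kappa)$, and apply Theorem 1. □

**Stochastic Gradients.** The dependence on $T$ survives noise of bounded total variance. The next result covers one unbiased mini-batch gradient of variance $\sigma^2$ per round with $\eta\le R/(\sigma\sqrt T)$. It is proved in Appendix E.3.

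**Proposition 6.** *Let $\mathbf X_{t+1}=Q(\mathbf X_t)+\boldsymbol\Xi_t$, where the $\boldsymbol\Xi_t$ are martingale differences with $\sum_{t<T}\mathbb E\|\boldsymbol\Xi_t\|_F^2\le NR^2$. Let $0<\varepsilon\le1$. With probability at least $4/5$, the stacked sequence has a partition into $O(M\varepsilon^{-2}n_\varepsilon(T))$ intervals that are $\varepsilon\sqrt NR$-flat in Frobenius norm.*

## 7 Conclusions

We determined the worst-case storage needed to reconstruct a smooth convex training history. At fixed accuracy it grows as $\sqrt{\log T}$, and at high accuracy as $(\log T/\varepsilon)^{2/3}$. A local streaming rule attains both rates. Clients can therefore keep a neighbor's history for later unlearning without storing every round and without relying on recomputation.

## APPENDIX

## A Streaming Compression

*Proof of Lemma 1.* Consider a record that starts at round $s$, and let $v_l$ be the slope fitted at offset $2^l$. A refit at offset $2^{l+1}$ happens only after the test is passed, so $\|v_{l+1}-v_l\|\le4\delta/2^{l+1}$. The final slope is therefore within $4\delta/2^l$ of $v_l$.

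An offset $u\in(2^l,2^{l+1}]$ covered by the record passed the test with slope $v_l$. Its final error is at most $4\delta+u\cdot4\delta/2^l\le12\delta$. Offset $0$ is exact, and offset $1$ has error at most $4\delta$.

Now suppose that $[s,t]$ is $\delta$-flat, with residuals $r_u$ from an affine function. Let $\lambda=(t-s)/2^l\in(1,2]$. The quantity tested at round $t$ is
$$\|r_t+(\lambda-1)r_s-\lambda r_{s+2^l}\|\le2\lambda\delta\le4\delta .$$
Thus, whenever the test fails, $[s,t]$ contains two consecutive rounds from different parts of the given partition. Different failures give different such pairs. The number of failures is therefore smaller than the number of parts, and the number of records is one more than the number of failures. □

## B Regularity of the Training Dynamics

### B.1 One-Round Inequalities

For an input $y$, write $y^0=y$, $g^k(y)=\nabla h_k(y^{k-1})$ and $y^k=y^{k-1}-g^k(y)$. Then $y-Q(y)=\sum_kg^k(y)$. For two inputs $y,w$, let
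$$\Delta^k=g^k(y)-g^k(w),\qquad \rho^k=\|y^{k-1}-w^{k-1}\|^2-\|y^k-w^k\|^2 .$$
Expanding the square gives $\rho^k=2\langle\Delta^k,y^{k-1}-w^{k-1}\rangle-\|\Delta^k\|^2$. Gradients of smooth convex functions are cocoercive: $\|\Delta^k\|^2\le\ell_k\langle\Delta^k,y^{k-1}-w^{k-1}\rangle$. It follows that $\rho^k\ge0$ and $\|\Delta^k\|^2\le\nu_k\rho^k$.

Put $\rho(y,w)=\sum_k\rho^k=\|y-w\|^2-\|Q(y)-Q(w)\|^2$. Summing over $k$, with Cauchy–Schwarz for the first bound, gives
$$\sum_k\|\Delta^k\|\le\sqrt{\nu\rho(y,w)},\qquad \sum_k\langle\Delta^k,y^{k-1}-w^{k-1}\rangle\le\frac{1+\nu}2\rho(y,w). \tag{5}$$
Write $g_t^k=g^k(y_t)$. Since $\rho(y_t,y_{t+1})=a_t-a_{t+1}$, the sequence $a_t$ is nonincreasing, and
$$\sigma_t:=\sum_k\|g_t^k-g_{t+1}^k\|\le\sqrt{\nu(a_t-a_{t+1})}. \tag{6}$$

Fix a reference input $w$ and set $q=w-Q(w)$. Define the sum of Bregman divergences
$$D_t=\sum_k\big[h_k(y_t^{k-1})-h_k(w^{k-1})-\langle g^k(w),y_t^{k-1}-w^{k-1}\rangle\big]\ge0 .$$
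Convexity of $h_k$ at $y_{t+1}^{k-1}$ gives
$$D_t-D_{t+1}\ge\sum_k\langle g_{t+1}^k-g^k(w),\,y_t^{k-1}-y_{t+1}^{k-1}\rangle .$$
Moreover, $y_t^{k-1}-y_{t+1}^{k-1}=p_{t+1}+\sum_{j\ge k}(g_t^j-g_{t+1}^j)$, which is within $\sigma_t$ of $p_{t+1}$. Hence
$$D_t-D_{t+1}\ge\langle p_{t+1}-q,p_{t+1}\rangle-\sigma_t\sum_k\|g_{t+1}^k-g^k(w)\|. \tag{7}$$

### B.2 Proof of Theorem 4

*Proof of (2).* Take $w=y_s$, so that $q=p_s$ and $D_s=0$. For $s\le u\le t$ we have $\sum_k\|g_u^k-g_s^k\|\le\sum_{v=s}^{t-1}\sigma_v$. Sum (7) from $s$ to $t-1$, and use $D_t\ge0$ and (6):
$$\sum_{u=s+1}^t\langle p_u-p_s,p_u\rangle\le\Big(\sum_{v=s}^{t-1}\sigma_v\Big)^2\le\nu(t-s)(a_s-a_t).$$
Now $\|p_u-p_s\|^2=2\langle p_u-p_s,p_u\rangle+a_s-a_u$, and $a_s-a_u\le a_s-a_t$. This proves (2).

*Proof of (3).* Take $w=\hat y$, so that $q=0$. Let $r=\|y_0-\hat y\|$ and $\rho_t=\rho(y_t,\hat y)$. Telescoping gives $\sum_t\rho_t\le r^2$.

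By convexity, the $k$th term of $D_t$ is at most $\langle g_t^k-g^k(w),y_t^{k-1}-w^{k-1}\rangle$. Thus (5) gives $D_t\le(1+\nu)\rho_t/2$. It also gives $a_t\le\nu\rho_t$. Combining (5), (6) and (7),
$$a_{t+1}\le D_t-D_{t+1}+\nu\sqrt{(a_t-a_{t+1})\rho_{t+1}}. \tag{8}$$

Let $S=\sum_{t=0}^U(t+1)a_t$. Summation by parts gives
$$\sum_{t<U}(t+1)(D_t-D_{t+1})\le\sum_{t<U}D_t,\qquad \sum_{t<U}(t+1)^2(a_t-a_{t+1})\le2S .$$
Multiply (8) by $t+1$, sum over $t<U$, and add $\sum_{t\le U}a_t\le\nu r^2$. By Cauchy–Schwarz,
$$S\le\nu r^2+\frac{1+\nu}2r^2+\nu r\sqrt{2S}\le\Big(\frac{1+3\nu}2+\nu^2\Big)r^2+\frac S2 .$$
Hence $S\le(1+\nu)(1+2\nu)r^2\le M^2r^2$ for every $U$. Monotonicity gives $a_U(U+1)^2/2\le S$, which is the pointwise bound. □

## C Proof of the Compression Bound

Apply Theorem 4 to $y_t=\mathbf X_t$ in the Frobenius norm, continuing the sequence beyond $T$ where needed. Let $p_{i,t}$ be row $i$ of $p_t$. By (3), $\sum_t(t+1)a_t\le M^2NR^2$. By Lemma 1, part (a) of Theorem 1 follows once we find $\delta$-flat partitions of average size $O(Mn)$.

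For part (b) we use the following coding step. A vector at distance $\Delta$ from a known point can be specified within $\delta$ using
$$O\big(d(1+\sqrt{\Delta/\delta})\big)\ \text{bits}. \tag{9}$$
To do so, send $k=\lceil\log_2\max\{1,\Delta/\delta\}\rceil$ in unary. Then send an index in a $\delta$-net of the ball of radius $2^k\delta$. Such a net exists with at most $(3\cdot2^k)^d$ points.

### C.1 The Case $n<\Lambda$

Here $\delta=R\sqrt\Lambda/n$, and $1+\ln T\le\Lambda+\log_2n\le2\Lambda$. By Cauchy–Schwarz, the average path length satisfies
$$\frac1N\sum_i\sum_{t<T}\|p_{i,t}\|\le\sum_{t<T}\sqrt{a_t/N}\le MR\sqrt{1+\ln T}\le\sqrt2Mn\delta .$$
Each client starts a new interval when its model is farther than $\delta$ from the first model of the current interval. These intervals are $\delta$-flat, and their average number is at most $1+\sqrt2Mn$.

To obtain a code, send the starting round of each interval. Encode its first model by (9), relative to the previously decoded model. The distances between consecutive first models sum to at most the path length. The average cost is therefore $O(Mn(d+\log_22T))$ bits, and the error is at most $2\delta$.

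### C.2 The Case $n\ge\Lambda$

Here $\delta=R\Lambda/n^{3/2}$. Cover the rounds by $[0,1]$ and the periods $[2^j,2^{j+1}]$ with $1\le2^j<T$. Define $b_j\ge0$ by
$$b_j^2=\frac{M4^ja_{2^j}}{N\delta^2}.$$
By monotonicity, $4^ja_{2^j}\le4\sum_{2^{j-1}<t\le2^j}(t+1)a_t$. Therefore
$$\sum_jb_j^2\le\frac{4M^3R^2}{\delta^2}=\frac{4(Mn)^3}{\Lambda^2}. \tag{10}$$

**Interpolation Errors.** For $I=[s,s+h]$, let $E_i(I)$ be the largest error on $I$ when client $i$ interpolates linearly between the two endpoints. Subtracting an affine function of $t$ does not change this error. Hence $E_i(I)\le\sum_{u=s}^{s+h-1}\|p_{i,u}-p_{i,s}\|$. Cauchy–Schwarz and (2) give
$$\sum_iE_i(I)^2\le Mh^2(a_s-a_{s+h}).$$
Divide period $j$ into $2^l$ equal intervals, where $0\le l<j$. Summing over these intervals,
$$\frac1N\sum_{i,I}(E_i(I)/\delta)^2\le4^{-l}b_j^2 .$$
Consequently,
$$w_{j,l}:=\frac1N\sum_{i,I:\,E_i(I)>\delta}(E_i(I)/\delta)^{1/2}\le\min\{4^{-l}b_j^2,\ 2^{l/4}b_j^{1/2}\}.$$
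The second bound is Hölder's inequality over the $N2^l$ pairs $(i,I)$. The two bounds agree when $2^l=b_j^{2/3}$. Summing geometric series, we obtain
$$w_j:=1+b_j^{1/2}+\sum_{l<j}w_{j,l}\le C\min\{1+b_j^{2/3},\ 2^{j/4}(1+b_j^{1/2})\}.$$

For periods with $2^j<n$, use the second bound together with $b_j\le2(Mn)^{3/2}$. Their total is at most $Cn^{1/4}(Mn)^{3/4}$. There are at most $\Lambda$ other periods. By Hölder's inequality and (10), their total is at most
$$C\Big(\Lambda+\Lambda^{2/3}\big(\textstyle\sum_jb_j^2\big)^{1/3}\Big)\le C(\Lambda+Mn).$$
Since $\Lambda\le n$, we conclude that
$$\sum_jw_j\le CMn. \tag{11}$$

**Partition.** Client $i$ recursively bisects each period while $E_i(I)>\delta$. Intervals of length one have zero error, so the process stops with $\delta$-flat intervals. The average number of bisections is at most $\sum_{j,l}w_{j,l}$. Assigning each shared endpoint to one interval gives a partition. Its average size is $O(Mn)$ by (11), which proves (a).

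**Code.** Describe the bisection trees with one bit per node. Use (9) to encode three kinds of points.

- Encode $\mathbf x_{i,1}$ relative to $\mathbf x_{i,0}$. Since $a_0\le M^2NR^2$, Jensen's inequality bounds the average cost by $O(d(1+\sqrt{MR/\delta}))=O(dMn)$.
- Encode the right endpoint of period $j$ relative to its decoded left endpoint. Since $\|\mathbf X_{2^{j+1}}-\mathbf X_{2^j}\|_F\le\sqrt Nb_j\delta$, the average cost is $O(d(1+b_j^{1/2}))$.
- Encode the midpoint of each bisected interval relative to the mean of its decoded endpoints. The distance is at most $E_i(I)+\delta$, so the cost is $O(d\sqrt{E_i(I)/\delta})$.

By (11), the average total is $O(dMn)$ bits. Every endpoint is decoded within $\delta$, so linear interpolation has error at most $2\delta$. This proves (b). □

## D Proof of the Lower Bound

### D.1 Reduction to Orthogonal Directions

If all clients hold $f/\eta$ and start together, every row of (1) follows gradient descent on $f$ with unit step. Replacing $f$ by $r^2f(\cdot/r)$ scales trajectories by $r$ and preserves smoothness. We may thus assume $\eta=R=1$.

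Let $K=4n$. Consider a convex $1$-smooth function $f$ on $\mathbb R^K\times\mathbb R^{d_0}$ with $d_0\le\log_2T$. Let gradient descent start within distance $1$ of a minimizer, and denote its iterates by $(u_t,u'_t)$. Call this instance *$\theta$-spread* if, for each $k\le K$, there are coefficients satisfying
$$\sum_{t\le T}c_{k,t}=0,\qquad\sum_{t\le T}|c_{k,t}|\le2,\qquad\sum_{t\le T}c_{k,t}u_t=\theta_ke_k,\quad\theta_k\ge\theta. \tag{12}$$

**Lemma 2.** *If a $\theta$-spread instance exists, both conclusions of Theorem 2 hold with $\delta=\theta/4$.*

*Proof.* Translate the instance so that it starts at zero. This preserves (12). For each $U\in\mathbb R^{(d-d_0)\times K}$ with orthonormal columns, set $f_U(x,x')=f(U^\top x,x')$. These functions form the family. The iterates of $f_U$ are $(Uu_t,u'_t)$.

(a) Suppose that an affine subspace of dimension $2n$ is within $\theta/4$ of all iterates. Let $V\subseteq\mathbb R^K$ be the image of its direction space under $(x,x')\mapsto U^\top x$. By (12), every $e_k$ is within $1/2$ of $V$. This contradicts $\sum_k\operatorname{dist}(e_k,V)^2=K-\dim V\ge K/2$.

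(b) Apply the combinations (12) to the decoded iterates. Each codeword then determines vectors $v_1,\dots,v_K$, and success for $U$ implies $\|v_k-Ue_k\|\le1/2$ for all $k$. This forces $\langle Ue_k,v_k/\|v_k\|\rangle\ge\sqrt3/2$.

Draw $U$ uniformly. Given the earlier columns, $Ue_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. On the unit sphere of $\mathbb R^D$, a cap $\{u:\langle u,v\rangle\ge s\}$ with $\|v\|\le1$ and $s>0$ has measure at most $e^{-Ds^2/2}$ (Ball, 1997, Lemma 2.2). A fixed codeword therefore succeeds with probability at most $e^{-3Kd/16}=e^{-3nd/4}$. Since $2^{nd}e^{-3nd/4}<1$, some $U$ is served by no codeword. □

### D.2 The Case $\Lambda\le32n$

We construct coordinates that move at constant speed and stop at well-separated times. Let
$$\beta=\min\{1,\Lambda/(10n)\},\qquad s_k=2k\,2^{\beta k},\qquad\tau_k=\lfloor s_k\rfloor\quad(0\le k\le K+1).$$
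Then $\tau_{K+1}\le10n2^{\Lambda/2}=10\sqrt{2nT}\le T$. Also $s_{k+1}-s_k\ge\max\{2,(1-2^{-\beta})s_{k+1}\}$ and $1-2^{-\beta}\ge\beta/2$. Hence
$$\tau_{k+1}-\tau_k\ge(s_{k+1}-s_k)/2\ge\beta\tau_{k+1}/4 .$$

Let $f(u)=\sum_{k=1}^KH_k(u^{(k)})$, where $H_k$ is the Huber function whose derivative clips its argument to $[-\lambda_k,\lambda_k]$, with $\lambda_k=1/(\sqrt K\tau_k)$. Start every coordinate at $K^{-1/2}$. The starting point is at distance $1$ from the minimizer $0$, and
$$u_t^{(k)}=\lambda_k\max\{\tau_k-t,0\}.$$

Fix $k$, and put $h_-=\tau_k-\tau_{k-1}$ and $h_+=\tau_{k+1}-\tau_k$. Every coordinate except the $k$th is affine on $[\tau_{k-1},\tau_{k+1}]$. Therefore
$$\frac{h_+u_{\tau_{k-1}}+h_-u_{\tau_{k+1}}}{h_-+h_+}-u_{\tau_k}=\lambda_k\frac{h_-h_+}{h_-+h_+}e_k .$$
Both gaps are at least $\beta\tau_k/4$. The instance is thus $\theta$-spread with
$$\theta=\frac{\beta}{16\sqrt n}\ge\frac{\Lambda}{512\,n^{3/2}}\ge\frac{\varphi(n,T)}{512}.$$

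### D.3 The Case $\Lambda>32n$

We first show that a path which never moves away from its own future points can be lifted to a gradient descent trajectory.

**Lemma 3** (Lifting)**.** *Let $\zeta_0,\dots,\zeta_J\in\mathbb R^D$ satisfy $\|\zeta_{j-1}-\zeta_j\|\le1$ and $\|\zeta_j-\zeta_i\|\le\|\zeta_{j-1}-\zeta_i\|$ for $1\le j\le i\le J$. There is a convex $1$-smooth function on $\mathbb R^D\times\mathbb R^{J+1}$ whose unit-step gradient descent, started at $z_0$, visits points $z_j=(\zeta_j,\omega_j)$, $0\le j\le J$, within $16^J$ steps. The point $z_J$ is a minimizer, and $\|z_0-z_J\|^2\le\|\zeta_0-\zeta_J\|^2+4J$.*

*Proof.* Let $e'_1,\dots,e'_{J+1}$ be the standard basis of $\mathbb R^{J+1}$. Define
$$v_j=(\zeta_{j-1}-\zeta_j,\ e'_j+e'_{j+1}),\qquad z_J=(\zeta_J,0),\qquad z_{j-1}=z_j+v_j .$$
The bound on $\|z_0-z_J\|$ is immediate, and $2\le\|v_j\|^2\le3$. For $i>j$, the hypotheses give
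$$2\langle\zeta_{j-1}-\zeta_j,\zeta_j-\zeta_i\rangle=\|\zeta_{j-1}-\zeta_i\|^2-\|\zeta_j-\zeta_i\|^2-\|\zeta_{j-1}-\zeta_j\|^2\ge-1 .$$
The added coordinates contribute exactly $1$ to $\langle v_j,z_j-z_i\rangle$. Hence
$$\langle v_j,z_j-z_i\rangle\ge1/2\qquad(i>j). \tag{13}$$

Define values and affine functions by
$$F_j=\sum_{l=j+1}^J8^{-l}\|v_l\|^2\le\tfrac37\,8^{-j},\qquad A_j(z)=F_j+8^{-j}\langle v_j,z-z_j\rangle .$$
Then $A_j(z_j)=F_j$ and $A_j(z_{j-1})=F_{j-1}$. For $i>j$, (13) gives $A_j(z_i)\le0\le F_i$. For $i<j-1$,
$$A_j(z_i)=F_{j-1}+\sum_{l=i+1}^{j-1}8^{-j}\langle v_j,v_l\rangle\le F_{j-1}+\sum_{l=i+1}^{j-1}8^{-l}\|v_l\|^2=F_i ,$$
because $3\cdot8^{-j}\le2\cdot8^{-l}$ for $l<j$.

Let $\psi=\max\{0,A_1,\dots,A_J\}$. The function $A_j$ attains this maximum at both ends of the segment $[z_{j-1},z_j]$, and hence on the whole segment. Thus $8^{-j}v_j\in\partial\psi$ along the segment. Also $\psi(z_J)=0=\min\psi$.

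Let $f(z)=\min_w\{\psi(w)+\frac12\|z-w\|^2\}$ be the Moreau envelope of $\psi$. It is convex and $1$-smooth, and it has the same minimizers as $\psi$. Its gradient step sends $z$ to the unique $z'$ with $z-z'\in\partial\psi(z')$. Gradient descent therefore moves from $z_{j-1}$ to $z_j$ in $8^j$ equal steps. Finally, $\sum_{j=1}^J8^j\le16^J$. □

Set $q=\lfloor\Lambda/(32n)\rfloor\ge\Lambda/(64n)$ and $J=Kq\le\Lambda/8$. In $\mathbb R^{K+1}$, join $\frac q2e_0,\frac q2e_1,\dots,\frac q2e_K$ by consecutive quarter circles centered at the origin. Divide each into $q$ equal arcs, and let $\zeta_0,\dots,\zeta_J$ be the division points. Each step has length at most $\pi/4$.

To verify the other hypothesis of Lemma 3, fix $\zeta_i=\frac q2(\cos\phi\,e_k+\sin\phi\,e_{k+1})$ and follow the path up to it. The inner product of the moving point with $\zeta_i$ behaves as follows.

- It is zero on all arcs before the one that ends at $\frac q2e_k$.
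- On that arc it equals $\frac{q^2}4\sin\alpha\cos\phi$, for $0\le\alpha\le\pi/2$.
- On the arc containing $\zeta_i$ it equals $\frac{q^2}4\cos(\phi-\alpha)$, for $0\le\alpha\le\phi$.

The inner product is thus nondecreasing. All points have the same norm, so the distance to $\zeta_i$ is nonincreasing.

Lemma 3 gives a trajectory that visits all lifted points within $16^J\le2^{\Lambda/2}\le T$ steps. Its initial distance $r$ to a minimizer satisfies $r^2\le q^2/2+4Kq$. Let $u_t$ consist of the coordinates along $e_1,\dots,e_K$. The number of remaining coordinates is $d_0=J+2\le\log_2T$.

We have $u_0=0$, and for each $k$ some iterate satisfies $u_t-u_0=\frac q2e_k$. After scaling by $1/r$, the instance is $\theta$-spread with
$$\theta=(2+16K/q)^{-1/2}\ge(2+4096\,n^2/\Lambda)^{-1/2}\ge\tfrac1{65}\min\{1,\sqrt\Lambda/n\}.$$
Together with Section D.2 and Lemma 2, this proves Theorem 2. □

### D.4 Proof of Corollary 3

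For the upper bound, $\Lambda\le\log_22T$ shows that $n=\lceil Cn_\varepsilon(T)\rceil$ gives $12\varphi(n,T)\le\varepsilon$. For large $T$ we have $n\le T/2$, since $\varepsilon\ge1/T$. Apply Theorem 1 with $M\le9$, as in Appendix E.1.

For the lower bound, take $n=\lfloor c_1n_\varepsilon(T)\rfloor$ for a small constant $c_1$. Then $n\le(T\log_22T)^{2/3}$. For large $T$ this gives $1\le n\le T/200$ and $\Lambda\ge\frac14\log_22T$. Hence $\varphi(n,T)\ge\varepsilon/(4c_1)$. When $c_1$ and $\varepsilon$ are small enough, Theorem 2 rules out error $\varepsilon R$. □

## E Additional Analysis

### E.1 Indefinite Mixing Matrices

Write $\mathbf W=\mathbf S|\mathbf W|$, where $\mathbf S$ is symmetric and orthogonal and commutes with the matrix absolute value $|\mathbf W|$. Let $P=I-\nabla h_1$ be the local step. Two rounds of (1) equal
$$|\mathbf W|\circ(\mathbf SP\mathbf S)\circ|\mathbf W|\circ P .$$
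Here $\mathbf SP\mathbf S=I-\nabla(h_1\circ\mathbf S)$ and $0\preceq|\mathbf W|\preceq\mathbf I$. If $\eta L\le1$, all four maps are convex steps with $\ell_k\le1$, so $M\le9$. The even and odd subsequences are trajectories of this composition. Both start within $\sqrt NR$ of $\widehat{\mathbf X}$.

### E.2 Dependence on the Number of Steps

Let $m\ge20$ be even, and let $\Pi$ be the cyclic shift on $\mathbb R^m$. For $\alpha=\pi/m,2\pi/m,\dots,\pi/2$, project successively onto the subspaces $\{(v\cos\alpha,\,v\sin\alpha):v\in\mathbb R^m\}$. Then, for the same angles, project onto $\{(\Pi v\sin\alpha,\,v\cos\alpha):v\in\mathbb R^m\}$.

This round has $M=2m+1$, and it maps $(v,0)$ to $\cos^m(\pi/m)(\Pi v,0)$. Starting from $(e_1,0)$, the iterates with $t\le m/10$ are orthogonal. Each has norm at least $1-\pi^2/20>1/2$. Thus the orders $M^2$ and $M$ in (3) are attained, and $\Omega(M)$ dimensions are needed at constant accuracy.

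### E.3 Proof of Proposition 6

Put $\Delta=\varepsilon\sqrt NR/2$ and $\mathbf Y_0=\mathbf X_0$. Set $\mathbf Y_{t+1}=Q(\mathbf Y_t)$ if this point is within $\Delta$ of $\mathbf X_{t+1}$. Otherwise restart by setting $\mathbf Y_{t+1}=\mathbf X_{t+1}$. Since $Q$ is nonexpansive and the noise is conditionally centered,
$$\mathbb E\|\mathbf X_{t+1}-\mathbf Y_{t+1}\|_F^2+\Delta^2\Pr(\text{restart at }t+1)\le\mathbb E\|\mathbf X_t-\mathbf Y_t\|_F^2+\mathbb E\|\boldsymbol\Xi_t\|_F^2 .$$
The expected number of restarts is therefore at most $4/\varepsilon^2$. It exceeds $40/\varepsilon^2$ with probability at most $1/10$.

In the same way, $\mathbb E\|\mathbf X_\tau-\widehat{\mathbf X}\|_F^2\le2NR^2$ for every stopping time $\tau\le T$. Hence $\max_t\|\mathbf X_t-\widehat{\mathbf X}\|_F^2\le20NR^2$ except with probability $1/10$.

On the remaining event, $\mathbf Y_t$ consists of $O(\varepsilon^{-2})$ noiseless trajectories, each starting within $\sqrt{20N}R$ of $\widehat{\mathbf X}$. Apply Appendix C to each one, treating the stacked state as a single row. This gives $O(Mn_\varepsilon(T))$ intervals that are $\Delta$-flat for $\mathbf Y_t$; if the required $n$ exceeds $T$, use singletons. The same intervals are $2\Delta$-flat for $\mathbf X_t$. □

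## F Limitations and Scope

**Objectives and Protocols.** The sharp law concerns convex objectives and a round map that does not change over time. It is tight up to constants for bounded $M$. We do not determine the joint dependence on $M$ and $\varepsilon$, and we do not claim that Proposition 6 is optimal in $\varepsilon$.

**Encoding.** The storage upper bounds are averages over client histories. Algorithm 1 is efficient and stores real vectors. The optimal bit bound uses an offline code based on nets.

**Scope of the Unlearning Guarantees.** The lower bound concerns reconstruction of the history, so it does not constrain unlearning methods that use other summaries. Corollary 5 controls only the error added by compression, and its factor $\kappa$ is not shown to be necessary. Compression does not by itself provide certified forgetting.
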